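\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}

\begin{document}
\title{Complexity of URLLC Admission Control:\\ A Direct Proof from Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit admission control for \emph{Ultra Reliable Low Latency Communications} (URLLC) in the binary SNR model, where user $k$ must be given $d_k$ of the resource blocks that are active for it. Destounis and Paschos proved that deciding whether $m$ users can be served together is NP-complete. Their proof takes hardness from the independent set problem, which is a special case of the question, and membership in NP from a totally unimodular linear program. We give a short proof of the same theorem that uses neither, and whose only outside ingredient is the Cook--Levin theorem. The users are the literals and clauses of a formula, and the resource blocks are the links between them. We then deduce hardness for demands of at most three, and for the continuous SNR model when the SNRs and packet lengths are part of the input.
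\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

A URLLC scheduler has one frame in which to deliver each packet, so it must reserve enough good \emph{Resource Blocks} (RBs) for every user that it admits. When RBs are scarce, it must also decide whom to turn away. The main theorem of Destounis and Paschos \cite[Th.~1]{DP} states that this decision is NP-complete, even if the \emph{Signal-to-Noise Ratio} (SNR) of each RB is recorded only as good or bad.

The earlier hardness proofs known to us let every user demand \emph{all} of its good RBs. Admission control then becomes set packing or independent set, and the hardness of that special case is quoted. These proofs are brief because the encoding of Boolean logic takes place inside the quoted result. This leaves a natural question: \emph{how much work does the theorem take when none of it is delegated to a special case?}

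Very little is needed, because the model already contains both logical connectives. A user that demands all of its good RBs is an AND, and a user that demands one of them is an OR. \emph{A formula can therefore be read as a scheduling instance as it stands.} The paper contains the following:
\begin{itemize}
\item We prove \cite[Th.~1]{DP} in full by a single reduction from satisfiability. It uses one user per literal and per clause, and no auxiliary users, intermediate problem or linear programming.
\item We deduce NP-hardness of utility maximization, of the case $d_k\le 3$, and of the continuous SNR model with SNRs and packet lengths in the input.
\item For completeness, we replace the linear program that schedules a \emph{given} set of users in the binary model by the classical augmenting path argument. The main proof does not depend on this part.
\end{itemize}
The theorem is not new, and our contribution is its proof. We do not treat the approximation and inapproximability results of \cite{DP}.

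\subsection{Related Work}

In \cite{DP}, the users are the vertices of a graph, the RBs are its edges, and each vertex demands all of its edges. Arulselvan et al.\ \cite[Th.~2]{ACGMM} had used this construction on cubic graphs for matchings with lower quotas. When each RB is good for exactly two users and the demands are equal, the problem is the graph orientation problem \textsc{Max $W$-Heavy} of Asahiro et al.\ \cite{AJMO}.

The shortest argument we know is the folklore remark that Karp's set packing problem \cite{Karp} is the case in which every user demands all of its good RBs. For a reader who takes the hardness of that case as given, the remark is shorter than our proof, and we do not claim to improve on it. That premise, however, is the hardness statement itself, in a stronger form. We therefore compare complete proofs that start from satisfiability, and for these there are two standard routes.

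Karp's route \cite{Karp} passes through clique and then set packing. It creates a user for every occurrence of a literal and an RB for every conflicting pair of occurrences, so the number of RBs can be quadratic. The route of Garey and Johnson \cite[Sec.~3.1]{GJ} passes through 3-SAT, vertex cover and independent set. It first rewrites the clauses to have length three, and then builds a triangle for each. Our proof needs no copies of literals, no conflict pairs, no rewriting and no triangles. Each of these steps is elementary, so the saving is in the number of constructions and prerequisites.

The ingredients we keep are classical. Our graph is the Garey--Johnson graph with each triangle contracted to one node, and the observation we rely on is that a user of demand one does the work of the triangle. The closest construction we found is that of Ahmadian and Friggstad \cite[Sec.~3]{AF} for a different problem, demand matching. There too, one literal of each variable is saturated, and each clause must use an unsaturated literal. Corollary~\ref{cor:three} uses the copying trick of Tovey \cite{Tovey}, and Section~\ref{sec:sched} is the matching argument of Hall and Kuhn \cite{Hall,Kuhn}.

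\section{System Model}

We follow the model of \cite{DP}, written with sets in place of indicator variables. A frame has a set $\Rc$ of $R\ge1$ RBs, shared by a set $\Kc$ of users. A \emph{schedule} is a family of pairwise disjoint sets $B_k\subseteq\Rc$, $k\in\Kc$, where $B_k$ consists of the RBs given to user $k$.

\subsection{Binary SNR Model}

Each user $k$ has a set $A_k\subseteq\Rc$ of \emph{active} RBs and an integer \emph{demand} $d_k\ge1$. Only active RBs may be assigned, that is, $B_k\subseteq A_k$.\footnote{In the notation of \cite{DP}, $A_k=\{r:\delta_r^k=1\}$ and $B_k=\{r:x_r^k=1\}$. The inclusion is their constraint (8).}

\begin{definition}[Feasibility]
A schedule \emph{serves} user $k$ if $|B_k|\ge d_k$. A set $\Mc\subseteq\Kc$ is \emph{feasible} if one schedule serves all of its members.
\end{definition}

\subsection{Continuous SNR Model}

Here any RB may be assigned to any user. The input lists rational SNRs $\gamma_r^k\ge0$ and integer packet lengths $L_k\ge1$. We fix the number $n\ge1$ of channel uses per RB and the reliability $\theta\in(1/2,1)$. Put $\beta=Q^{-1}(1-\theta)>0$, where $Q$ is the Gaussian tail function, and $V(\gamma)=1-(1+\gamma)^{-2}$. As in \cite[Sec.~VI]{DP}, user $k$ is served if
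\begin{multline}\label{eq:cont}
n\sum_{r\in B_k}\log_2(1+\gamma_r^k)+\frac{|B_k|}{2}\log_2 n-L_k\\
\ge\beta\sqrt{n\sum_{r\in B_k}V(\gamma_r^k)}.
\end{multline}

\subsection{Scheduling and Admission Control}

In either model we may ask the following, for a given set $\Mc$ or a given integer $m$:
\begin{center}
\emph{Q1: is the set $\Mc$ feasible?}\\[3pt]
\emph{Q2: is some set of $m$ or more users feasible?}
\end{center}
In \emph{URLLC Utility Maximization} (UUM), each user has a utility $w^k\ge0$, and the goal is a feasible set of largest total utility.

\section{Complexity of Admission Control}

We use one outside result, the Cook--Levin theorem \cite{Cook,Levin}: \emph{it is NP-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable.} As usual, a literal is a variable or its negation, and a clause is a set of literals, at least one of which must be true.

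\begin{theorem}\label{th:main}
In the binary SNR model, Q2 is NP-complete. This holds even if every RB is active for exactly two users.
\end{theorem}

\begin{IEEEproof}
The problem is in NP: given a schedule, we check that it is valid and count the users it serves.

For hardness, take a formula with $N$ variables and $q$ clauses. The users are its $2N$ literals and its $q$ clauses. Link each literal to its negation and to every clause that contains it. Each link is an RB, active for its two ends. \emph{A literal demands all of its links, and a clause demands one.} Set $m=N+q$. This instance is built in polynomial time.

Suppose that an assignment satisfies the formula. Give each of the $N$ false literals all of its links, and give each clause the link to one of its true literals. No link is given twice, because the other end of every assigned link is a true literal, and true literals receive nothing. So $N+q$ users are served.

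Conversely, suppose that a schedule serves at least $N+q$ users. A literal and its negation need the same link, so at most one of them is served. Hence every clause is served, and so is exactly one literal of each variable. Declare the served literals false and the others true. Each clause holds the link to one of its literals. That literal lacks a link, so it is not served, and is therefore true. Thus the formula is satisfied.
\end{IEEEproof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,
  lit/.style={draw,circle,minimum size=7mm,inner sep=0pt},
  cls/.style={draw,rectangle,minimum height=6mm}]
\node[lit] (y) at (0,1.4) {$y$};
\node[lit,fill=black!15] (ny) at (0,0) {$\bar y$};
\node[lit,fill=black!15] (z) at (5,1.4) {$z$};
\node[lit] (nz) at (5,0) {$\bar z$};
\node[cls,fill=black!15] (a) at (2.5,1.4) {$y\vee z$};
\node[cls,fill=black!15] (b) at (2.5,0) {$\bar y\vee\bar z$};
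\draw[->] (y)--(ny); \draw[->] (b)--(ny);
\draw[->] (nz)--(z); \draw[->] (a)--(z);
\draw[->] (y)--(a);  \draw[->] (nz)--(b);
\end{tikzpicture}
\caption{The instance for $(y\vee z)\wedge(\bar y\vee\bar z)$, with $m=4$. Each link is an RB and points to the user that receives it when $y$ is true and $z$ is false. The served users are shaded.}
\label{fig:ex}
\end{figure}

This completes the proof of the main theorem, and Fig.~\ref{fig:ex} shows an example. The rest of this section records its consequences.

\begin{corollary}\label{cor:uum}
In the binary SNR model, UUM is NP-hard.
\end{corollary}
\begin{IEEEproof}
With all $w^k=1$, the optimal utility is at least $m$ exactly when the answer to Q2 is ``yes''.
\end{IEEEproof}

Demands in 5G are small, and the simulations of the binary model in \cite{DP} use $d_k\in\{1,2,3\}$. Hardness in this range also follows from the construction in \cite{ACGMM}. We can obtain it without quoting the hardness of independent set on cubic graphs.

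\begin{corollary}\label{cor:three}
Theorem~\ref{th:main} and Corollary~\ref{cor:uum} remain true if $d_k\le3$ for all $k$.
\end{corollary}
\begin{IEEEproof}
For each variable with $t\ge2$ occurrences, replace these by new variables $y_1,\dots,y_t$, and add the clauses $\bar y_i\vee y_{i+1}$ with indices modulo $t$. The added clauses say exactly that the copies are equal, so satisfiability is unchanged. Every literal now lies in at most two clauses, and so it has at most three links in the reduction.
\end{IEEEproof}

Next we transfer hardness to the continuous model, as in \cite[Cor.~3]{DP}. Some care is needed, since an RB of SNR zero still adds $\frac12\log_2n$ to the left side of \eqref{eq:cont}. We choose the parameters so that these terms cannot make up for a missing active RB.

\begin{corollary}\label{cor:cont}
Fix $n\ge1$ and $\theta\in(1/2,1)$. In the continuous SNR model, with the SNRs and packet lengths part of the input, Q2 and UUM are NP-hard.
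\end{corollary}
\begin{IEEEproof}
Given a binary instance, let $b=\lceil\beta\rceil R$ and $L_k=nb(2d_k-1)$. Set $\gamma_r^k=4^b-1$ if $r\in A_k$, and $\gamma_r^k=0$ otherwise. These integers have polynomially many bits. Writing $j=|B_k\cap A_k|$, the left side of \eqref{eq:cont} is
\[
nb\bigl(2(j-d_k)+1\bigr)+\tfrac12|B_k|\log_2n ,
\]
and its last term lies in $[0,nb)$. So the left side is at least $nb$ if $j\ge d_k$, and is negative if $j<d_k$. The right side lies in $[0,nb]$, because $0\le V\le1$ and $\beta\sqrt{nR}\le nb$. Hence \eqref{eq:cont} holds exactly when $j\ge d_k$, and the two instances have the same feasible sets.
\end{IEEEproof}

The packet lengths in this proof grow with $R$. It makes no claim about packets of a fixed size, such as $32$ bytes.

\section{Scheduling a Given Set in Binary SNR}\label{sec:sched}

We now turn to Q1, which is solved in \cite[Sec.~IV]{DP} by a linear program with random costs. It is a bipartite matching problem, so the classical method gives a deterministic algorithm. We include the argument for convenience and claim no novelty for it.

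\begin{proposition}
In the binary SNR model, for a nonempty set $\Mc$, we can answer Q1 in time $O(|\Mc|R^2)$, and find a schedule that serves $\Mc$ if one exists.
\end{proposition}
\begin{IEEEproof}
Start from the empty schedule, and maintain $|B_k|\le d_k$ for all $k\in\Mc$. If all of $\Mc$ is served, stop. Otherwise pick an unserved $u\in\Mc$. Draw an arc $k\to k'$ between users of $\Mc$ whenever $k'$ holds an RB of $A_k$. Let $\Tc$ be the set of users reachable from $u$, including $u$.

Suppose that some $v\in\Tc$ has an unassigned active RB. Along a simple path from $u$ to $v$, let each user other than $v$ take an active RB from its successor, and let $v$ take the unassigned one. The RBs that move are distinct, since no two had the same holder. Then $|B_u|$ grows by one, all other sizes are unchanged, and we repeat.

If there is no such $v$, every RB that is active for a user of $\Tc$ is held by a user of $\Tc$. Since $u$ is unserved,
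\[
\Bigl|\bigcup_{k\in\Tc}A_k\Bigr|=\sum_{k\in\Tc}|B_k|<\sum_{k\in\Tc}d_k ,
\]
so no schedule serves $\Tc$, and $\Mc$ is not feasible.

Each round but the last assigns one more RB, so there are at most $R+1$ rounds. Each takes time $O(|\Mc|R)$ by breadth-first search.
\end{IEEEproof}

\section{Conclusion}

We derived the NP-completeness of URLLC admission control in the binary SNR model directly from the Cook--Levin theorem. Rejecting one literal of each variable selects a truth assignment, and serving the clauses verifies it. The proof thus also illustrates the division found in \cite{DP}: in this model, choosing the users is hard, while scheduling a chosen set is a matching problem.

\begin{thebibliography}{11}

\bibitem{DP}
A.~Destounis and G.~S. Paschos, ``Complexity of URLLC scheduling and efficient approximation schemes,'' arXiv:1904.11278, 2019.

\bibitem{ACGMM}
A.~Arulselvan, \'A.~Cseh, M.~Gro{\ss}, D.~F. Manlove, and J.~Matuschke, ``Matchings with lower quotas: Algorithms and complexity,'' arXiv:1412.0325; preliminary version in \emph{ISAAC}, 2015.

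\bibitem{AJMO}
Y.~Asahiro, J.~Jansson, E.~Miyano, and H.~Ono, ``Graph orientations optimizing the number of light or heavy vertices,'' \emph{J. Graph Algorithms Appl.}, vol.~19, no.~1, pp. 441--465, 2015.

\bibitem{Karp}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp. 85--103.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{AF}
S.~Ahmadian and Z.~Friggstad, ``Further approximations for demand matching: Matroid constraints and minor-closed graphs,'' arXiv:1705.10396, 2017.

\bibitem{Tovey}
C.~A. Tovey, ``A simplified NP-complete satisfiability problem,'' \emph{Discrete Appl. Math.}, vol.~8, pp. 85--89, 1984.

\bibitem{Hall}
P.~Hall, ``On representatives of subsets,'' \emph{J. London Math. Soc.}, vol.~10, pp. 26--30, 1935.

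\bibitem{Kuhn}
H.~W. Kuhn, ``The Hungarian method for the assignment problem,'' \emph{Naval Res. Logist. Quart.}, vol.~2, pp. 83--97, 1955.

\bibitem{Cook}
S.~A. Cook, ``The complexity of theorem-proving procedures,'' in \emph{STOC}, 1971, pp. 151--158.

\bibitem{Levin}
L.~A. Levin, ``Universal sequential search problems,'' \emph{Probl. Inf. Transm.}, vol.~9, no.~3, pp. 265--266, 1973.

\end{thebibliography}
\end{document}
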